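# CONDITION-FREE CONVEX COVERS FOR NONSMOOTH BILEVEL HYPERPARAMETER OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lower-level duality turns the tuning of $m$ norm regularizers into a single-level problem whose constraints become convex once the dual variables are fixed. We ask how many convex pieces are needed to capture every bilevel feasible point when a duality gap $\epsilon$ is tolerated. The hyperparameters range over an unbounded orthant, and the available bounds grow with a parameter range or with the conditioning of the data. We prove that for $d$ features and fixed $m\ge2$, the worst-case answer is $d^{m-1}\epsilon^{-m/2}$, up to a factor $O(\log^m d)$. The upper bound holds for all norms, all design matrices and a class of losses that includes least squares and Huber. A cutting-plane algorithm attains it, and the lower bound already holds for the group Lasso. The same bounds hold for the number of models needed to solve the training problem to accuracy $\epsilon$ at every hyperparameter.

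## 1 INTRODUCTION

Many estimators minimize a training loss plus a weighted sum of regularizers:

$$v(\lambda)=\min_{x\in\mathbb R^d}\ l(x)+\sum_{i=1}^m\lambda_iR_i(x),\qquad R_i(x)=\|x\|_{(i)}^{q_i}.\tag{1}$$

Here each $\|\cdot\|_{(i)}$ is a seminorm and $q_i\in\{1,2\}$. The elastic net, the group and sparse group Lasso, and nuclear-norm models all have this form. We write $R=(R_1,\dots,R_m)$. Choosing the weights by a validation loss $L$ gives the bilevel problem

$$\min_{x,\ \lambda\ge0}\ L(x)\quad\text{s.t.}\quad x\text{ solves the lower-level (LL) problem (1) at }\lambda.\tag{2}$$

In [1], which builds on [2], LL optimality is expressed by the vanishing of a duality gap. The only nonconvexity left in the constraints is a bilinear term $\langle\lambda,r\rangle$, where $r\ge R(x)$. Both papers then look for stationary points. Their formulation also raises a global question, because fixing the dual variables leaves a convex set:

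*How many convex pieces does it take to cover the feasible set, if the pieces may contain points with duality gap up to $\epsilon$?*

For $m=1$ there is an easy bound $O(1/\epsilon)$. For $m\ge2$ the relevant values of $\lambda$ can be spread over arbitrarily many orders of magnitude, and it is not clear that the dimension gives any bound. We show that it does, and we determine both exponents.

Table 1: Bounds on the size of approximate solution families, for fixed $m$.

| Work | Parameter domain | Size | Further dependence |
|---|---|---|---|
| [3; 4; 5] | interval | $O(\epsilon^{-1/2})$ | the interval, e.g. $\log(\lambda_{\max}/\lambda_{\min})$ |
| [6] | box in $\mathbb R^m$ | $\Theta(\epsilon^{-m/2})$ | the box and the instance |
| [7; 8], relative error | $\mathbb R^m_+$ | $O((\epsilon^{-1}\log(U/\epsilon))^m)$ | range $U$ of the nonzero objective values |
| Theorem 3.5 | $\mathbb R^m_+$ | $O(d^{m-1}\log^m(2d)\,\epsilon^{-m/2})$ | none for least squares or Huber |
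| Theorem 4.1 | $\mathbb R^m_+$ | $\Omega(d^{m-1}\epsilon^{-m/2})$ | none |

### 1.1 RELATED WORK

**Approximate regularization paths.** The exact Lasso path can have exponentially many segments [4], and exact validation tuning of one Lasso parameter is NP-hard [9]. Approximate paths on a given interval are much smaller [3; 4; 5]. The closest work to ours is that of Blechschmidt, Giesen and Laue [6], who obtained the exponent $m/2$ on a fixed box. Giesen et al. [10] compute such families with Benson's outer approximation method, on which our algorithm is also based.

**Parametric and multiobjective optimization.** General approximation schemes produce families whose size is polynomial in the encoding length of the objective values [11; 7; 8]. Compton et al. [12] remove the dependence on the range when the coordinates of a convex set are *maximized*. Problem (1) is a minimization, where convexity alone is not enough (Remark 3.4).

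### 1.2 OUR NOVELTY AND CONTRIBUTIONS

- We cover the feasible set by $O(d^{m-1}\log^m(2d)\,\epsilon^{-m/2})$ convex pieces. We know of no earlier bound for $m\ge2$ in terms of $d$, $m$ and $\epsilon$ alone.
- We show that the group Lasso can require $\Omega(d^{m-1}\epsilon^{-m/2})$ pieces, even if arbitrary convex pieces are allowed.
- For fixed $m$ and convex $L$, we reach the global optimal value of (2), with LL error $\epsilon$, by solving $\mathrm{poly}(d,1/\epsilon)$ convex programs.

The main new tool is a low-rank kernel built from determinants of primal–dual pairings. Its use is inspired by the exterior-algebra proofs of the skew two-families theorem [13]. The local packing step is Dudley's argument [14], and the randomly shifted levels follow the idea of [15].

Throughout, $c$ and $C$ denote positive constants that depend only on $m$. Vector inequalities are coordinatewise, and $\mathbf 1$ is the all-ones vector.

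## 2 LOWER-LEVEL DUALITY BASED COVERING FRAMEWORK

In [1, problem (6)], the duality gap $p$ is a function of $(x,r,\lambda)$ and of dual variables that satisfy conic constraints and one linear equation. By strong duality, minimizing over those dual variables leaves

$$p_\lambda(x,r)=l(x)+\langle\lambda,r\rangle-v(\lambda).\tag{3}$$

The feasible set with gap tolerance $\epsilon\ge0$, projected onto $(x,r)$, is therefore

$$\mathcal F_\epsilon=\{(x,r):\ R(x)\le r,\ \ p_\lambda(x,r)\le\epsilon\text{ for some }\lambda\ge0\}.\tag{4}$$

Problem (2) is the minimization of $L$ over $\mathcal F_0$, and $\mathcal F_\epsilon$ is the relaxation used in [2]. We also use the constrained value function $w(r)=\inf\{l(x):R(x)\le r\}$, defined for $r\ge0$. It satisfies

$$v(\lambda)=\inf_{r\ge0}\{w(r)+\langle\lambda,r\rangle\},\qquad p_\lambda(x,r)\ge l(x)-w(r).\tag{5}$$

**Definition 2.1.** Let $\epsilon>0$.

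(a) $N_{\rm cvx}(\epsilon)$ is the least number of convex subsets of $\mathcal F_\epsilon$ whose union contains $\mathcal F_0$.

(b) A finite set $\Lambda\subset\mathbb R^m_+$ is a *dual $\epsilon$-cover* if

$$\max_{\lambda\in\Lambda}\{v(\lambda)-\langle\lambda,r\rangle\}\ge w(r)-\epsilon\quad\text{for all }r\ge0.\tag{6}$$

(c) A finite subset of $\mathbb R^d$ is a *primal $\epsilon$-cover* if it contains an $\epsilon$-minimizer of (1) for every $\lambda\ge0$.

The least sizes in (b) and (c) are denoted by $N_{\rm dual}(\epsilon)$ and $N_{\rm prim}(\epsilon)$.

Primal covers are the objects studied in [3; 5; 6]. Dual covers are the ones that solve the bilevel problem.

**Proposition 2.2.** *Let $\Lambda$ be a dual $\epsilon$-cover, and put $\mathcal C_\lambda=\{(x,r):R(x)\le r,\ p_\lambda(x,r)\le\epsilon\}$. These sets are convex, and*

$$\mathcal F_0\subseteq\bigcup_{\lambda\in\Lambda}\mathcal C_\lambda\subseteq\mathcal F_\epsilon .$$

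*Hence $N_{\rm cvx}(\epsilon)\le N_{\rm dual}(\epsilon)$. Moreover, for every $L$ and every $\beta>0$, restricting $\lambda$ to $\Lambda$ raises the infimum of $L(x)+\beta p_\lambda(x,R(x))$ by at most $\beta\epsilon$.*

The proof is in Appendix A.

*Remark* 2.3. We keep the linear equation among the dual variables exact, whereas [1, problem (8)] penalizes it. This matters because $p$ can be negative when the equation fails. Our statements concern the gap (3).

## 3 A SHIFTED CUTTING-PLANE ALGORITHM

We make two assumptions on the training loss and none on the seminorms.

**Assumption 3.1.** The loss $l:\mathbb R^d\to[0,\infty)$ is convex, and $l(0)\le1$.

**Assumption 3.2.** There is $\kappa\ge1$ such that $l\big(x+(y-z)/\kappa\big)\le2$ whenever $l(x),l(y),l(z)\le1$.

*Remark* 3.3. The bound on $l(0)$ is a normalization: $\epsilon$ is measured relative to the loss of the zero model. Let $l(x)=\varphi(Ax-b)$. For the least squares, Huber and absolute losses, Assumption 3.2 holds with $\kappa=5$ for all $A$ and $b$. If $\varphi$ and $\varphi^*$ are globally $\alpha_p$- and $\alpha_d$-smooth, it holds with $\kappa=5\sqrt{\alpha_p\alpha_d}$ once $\min l$ is shifted to zero.

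*Remark* 3.4. Without Assumption 3.2, $N_{\rm dual}(1/4)$ can be arbitrarily large even for $d=m=2$. Both remarks are verified in Appendix B.6.

### 3.1 THE ALGORITHM

One procedure produces both kinds of cover. Take $f=w$ for dual covers and $f=1-v$ for primal covers. In either case $f:\mathbb R^m_+\to[0,1]$ is convex and nonincreasing, and we extend it to infinite coordinates by taking limits.

At a point $z\in(0,\infty]^m$ we form a *cut*, an affine minorant of $f$ that is exact at $z$. Its slope is denoted by $-g$, and $g_i=0$ whenever $z_i=\infty$.

- For $f=w$, let $g=\lambda$ be a Lagrange multiplier of the constraints $R(x)\le z$. The cut is $v(\lambda)-\langle\lambda,\cdot\rangle$.
- For $f=1-v$, let $x$ solve (1) at $z$, where an infinite weight imposes $R_i(x)=0$, and let $g=R(x)$. The cut is $1-l(x)-\langle R(x),\cdot\rangle$.

Let $\hat f$ be the maximum of the current cuts. When $\hat f\ge f-\epsilon$ on $\mathbb R^m_+$, the multipliers or the models form the required cover. For $m=1$, one cut for each drop of $f$ by $\epsilon$ suffices. For $m\ge2$, we move each violated point to a corner of a level set before cutting.

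---

**Algorithm 1** Shifted Cutting-Plane Method

1. Put $\tau=\epsilon/3$ and $\mathcal G=\{0,\infty\}\cup\{(1+\tau)^j:j\in\mathbb Z\}$. Draw $\theta$ uniformly from $[0,\tau)$, and call the elements of $\theta+\tau\mathbb Z$ *levels*.
2. Start with the constant cut at $(\infty,\dots,\infty)$.
3. **while** some $y\in\mathbb R^m_+$ has $f(y)-\hat f(y)>\epsilon$ **do**
4. &emsp;Round $y$ up to $z\in\mathcal G^m$, and let $h$ be the largest level strictly below $f(z)$.
5. &emsp;For $i=1,\dots,m$, raise $z_i$ to the largest element of $\mathcal G$ that keeps $f(z)>h$.
6. &emsp;Add a cut at $z$.
7. **end while**

---

### 3.2 THE SIZE OF THE COVERS

**Theorem 3.5.** *Let $m\ge2$ and $0<\epsilon\le1$, and let Assumptions 3.1 and 3.2 hold. For either choice of $f$, with probability at least $1/2$, Algorithm 1 stops with at most*

$$N=C\,d^{m-1}\log^m(2\kappa d)\,\epsilon^{-m/2}\tag{7}$$

*cuts. In particular, $N_{\rm cvx}(\epsilon)$, $N_{\rm dual}(\epsilon)$ and $N_{\rm prim}(\epsilon)$ are all at most $N$.*

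The proof, in Appendix B, divides the orthant into dyadic cells. A cell matters only if all the products $\lambda_ir_i$ are non-negligible somewhere in it. A rank argument shows that, up to logarithms, there are at most $d^m$ such cells, and that at most $d^{m-1}$ of them meet any one level set of $f$. Integrating over the levels gives (7).

**Corollary 3.6.** *Suppose also that $L$ is convex. With probability at least $1/2$, a dual $\epsilon$-cover $\Lambda$ with $|\Lambda|\le N$ is found by solving at most $CN^{m+1}$ convex programs exactly. The best of the convex programs $\inf_{\mathcal C_\lambda}L$, $\lambda\in\Lambda$, has value at most the global optimal value of (2). Every feasible $x$ of that program is an $\epsilon$-minimizer of (1) at its $\lambda$.*

The set $\Lambda$ does not depend on $L$, so one cover serves every validation criterion.

## 4 WORST-CASE INSTANCES

Both exponents in (7) are attained by a standard model.

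**Theorem 4.1.** *Let $m\ge2$, $d\ge2m^2$ and $0<\epsilon\le c$. There is a group Lasso problem with at most $d$ features, $m$ disjoint groups, $R_i(x)=\|x^{(i)}\|_2$, $l(x)=\|Ax-b\|_2^2$ and $\|b\|_2=1$, for which*

$$\min\{N_{\rm cvx}(\epsilon),\,N_{\rm dual}(\epsilon),\,N_{\rm prim}(\epsilon)\}\ \ge\ c\,d^{m-1}\epsilon^{-m/2}.$$

The proof, in Appendix C, uses a Vandermonde design to reproduce one small problem at about $d^{m-1}$ different scales. It exhibits many points of $\mathcal F_0$ whose pairwise midpoints lie outside $\mathcal F_\epsilon$.

*Remark* 4.2. The parity argument of Lubin, Vielma and Zadik [16] applies to these points, since two integer vectors that agree modulo 2 have an integer midpoint. Thus any mixed-integer convex description of a set between $\mathcal F_0$ and $\mathcal F_\epsilon$ needs at least $(m-1)\log_2d+\frac m2\log_2(1/\epsilon)-C$ integer variables on this instance.

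## 5 CONCLUSION

In the worst case, the duality-based formulation of norm-regularized tuning consists of about $d^{m-1}\epsilon^{-m/2}$ convex pieces, however the data are scaled or conditioned. The dependence on $\epsilon$ is exact. We do not know whether the factor $\log^md$ can be removed.

The lower-bound instances are very ill-conditioned, and range-dependent bounds remain better when the relevant hyperparameters span few orders of magnitude. Corollary 3.6 counts exact convex solves. Its validation guarantee concerns the returned $\epsilon$-minimizer, and need not carry over to the exact LL solution at the same $\lambda$.

## A PROOFS FOR SECTION 2

*Proof of Proposition 2.2.* Each $p_\lambda$ is convex in $(x,r)$, so $\mathcal C_\lambda$ is convex. It lies in $\mathcal F_\epsilon$ by definition. By (6) and (5), for all $r\ge0$ and all $\lambda'\ge0$,

$$\min_{\lambda\in\Lambda}p_\lambda(x,r)\le l(x)-w(r)+\epsilon\le p_{\lambda'}(x,r)+\epsilon .$$

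This gives both the inclusion of $\mathcal F_0$ and the statement about the penalty. $\square$

## B PROOFS AND EXPLANATIONS FOR SECTION 3

### B.1 PRELIMINARIES

If $\inf l=1$, then $v\equiv w\equiv1$ and one cut suffices. Otherwise $X=\{l\le1\}$ has nonempty interior and contains $0$. The gauge of $X-X$ is then a seminorm, which we denote by $\|\cdot\|_{(0)}$. For $x\in X$,

$$\|x\|_{(0)}\le1,\qquad l(x+u)\le l(x)+2\kappa\|u\|_{(0)}\quad\text{if }\kappa\|u\|_{(0)}<1.\tag{8}$$

The first bound holds because $X\subseteq X-X$. For the second, take $\kappa\|u\|_{(0)}<s\le1$. Then $\kappa u/s\in X-X$, so $l(x+u/s)\le2$, and convexity gives $l(x+u)\le l(x)+2s$.

By (8), the convex function $l$ is bounded on the kernel of $\|\cdot\|_{(0)}$, so it is invariant under translations by that kernel. Consider a problem defining $v$ or $w$, and factor out the common kernel of $\|\cdot\|_{(0)}$ and the seminorms that occur in it. The feasible points with objective at most $1$ then form a compact set. Passing to convergent subsequences gives the following facts.

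- The infima are attained, and $w$ and $1-v$ are lower semicontinuous.
- Let the coordinates outside $I\subseteq\{1,\dots,m\}$ tend to infinity. Then $w$ tends to the function $w$ of the instance with regularizers $R_i$, $i\in I$. The function $v$ tends to the function $v$ of that instance restricted to the subspace $\{R_j=0,\ j\notin I\}$.

These *reduced instances* have dimension at most $d$ and inherit (8). Sections B.2 and B.3 use only Assumption 3.1 and (8), and they hold for every $m\ge1$. They therefore apply to reduced instances too.

Call $(r,\lambda)\ge0$ *complementary* if

$$w(r)+\langle\lambda,r\rangle=v(\lambda).\tag{9}$$

Then $\langle\lambda,r\rangle\le1$. A cut at $z$ gives a complementary pair of the reduced instance on the finite coordinates of $z$. This pair is $(z,g)$ when $f=w$, and $(g,z)$ when $f=1-v$.

### B.2 SCALES AT WHICH ALL REGULARIZERS ARE ACTIVE

For $t\in\mathbb R^m$ put $t_0=0$, and for $0\le i\le m$ define

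$$|x|_{i,t}=2^{-t_i}\|x\|_{(i)},\qquad |x|_t=\max_{0\le i\le m}|x|_{i,t}.$$

Let $\mathcal D_t$ be the set of tuples $\rho=(\rho_0,\dots,\rho_m)$ such that $\sum_{i=0}^m\rho_i=0$ and $|\langle\rho_i,x\rangle|\le|x|_{i,t}$ for all $x$ and $i$. These conditions mirror the dual constraints of [1]. Put

$$W_t=\big\{(\langle\rho_i,x\rangle)_{i=1}^m:\ |x|_t\le1,\ \rho\in\mathcal D_t\big\},\qquad \sigma(t)=\min_{\|\gamma\|_\infty=1}\ \max_{u\in W_t}\langle\gamma,u\rangle .$$

Taking a coordinate vector for $\gamma$ shows that $\sigma(t)\le1$. Rescaling $x$ and $\rho$ shows that

$$\sigma(t')\ge4^{-\|t-t'\|_\infty}\,\sigma(t).\tag{10}$$

**Lemma B.1.** *If $(r,\lambda)$ is complementary and $r_i=2^{q_it_i}$ for all $i$, then $\min_i\lambda_ir_i\le15\kappa\,\sigma(t)$.*

*Proof.* Write $\sigma=\sigma(t)$. We may assume $3\kappa\sigma<1$, since $\lambda_ir_i\le1$. Let $\gamma$ attain the minimum defining $\sigma$, and put $\gamma_0=0$. Write each seminorm as a maximum over its compact dual ball. The minimax theorem then gives, for every $x$,

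$$\min_y\sum_{i=0}^m|\gamma_ix-y|_{i,t}=\max_{\rho\in\mathcal D_t}\sum_{i=0}^m\gamma_i\langle\rho_i,x\rangle\le\sigma|x|_t.\tag{11}$$

Let $x$ attain $w(r)$. Then $|x|_t\le1$, by feasibility and (8). By (11) there is $y$ with $|y-\gamma_ix|_{i,t}\le\sigma$ for all $i$, and so $|y|_t\le2$. Applying (11) to $y$ gives $y'$ with $|y'-\gamma_iy|_{i,t}\le2\sigma$. Hence

$$|y'-\gamma_i^2x|_{i,t}\le3\sigma\qquad(0\le i\le m).$$

Put $x'=x-y'$. The case $i=0$ and (8) give $l(x')\le w(r)+6\kappa\sigma$. For $i\ge1$,

$$R_i(x')\le r_i(1-\gamma_i^2+3\sigma)^{q_i}\le r_i(1-\gamma_i^2+9\sigma).$$

Insert these bounds into $v(\lambda)\le l(x')+\langle\lambda,R(x')\rangle$ and use (9). This yields $\sum_i\gamma_i^2\lambda_ir_i\le6\kappa\sigma+9\sigma$. Since $|\gamma_i|=1$ for some $i$, the claim follows. $\square$

### B.3 COUNTING THE ACTIVE SCALES

**Lemma B.2.** *Let $0<\sigma\le1$ and $V(\sigma)=\{t\in\mathbb Z^m:\sigma(t)\ge\sigma\}$.*

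*(a) $|V(\sigma)|\le Cd^m\log^m(2d/\sigma)$.*

*(b) If $T\subseteq V(\sigma)$ contains no two points with $t'\ge t+3\cdot\mathbf 1$, then $|T|\le Cd^{m-1}\log^m(2d/\sigma)$.*

*Proof.* Part (b) is trivial for $m=1$, so we assume $m\ge2$ there. Let $P$ be the least integer with

$$2^P>8d^{2m}(m!)^2(m/\sigma^2)^m .$$

Then $3\le P\le C\log(2d/\sigma)$. There are $P^m$ residue classes modulo $P$ in $\mathbb Z^m$. It suffices to bound the number of points in one class by $2d^m$ in (a), and by $2md^{m-1}$ in (b).

**Step 1: a rank bound.** Let $J\subseteq\{1,\dots,m\}$ have size $k\in\{m-1,m\}$, with $k\ge1$. Let $S\subseteq V(\sigma)$ lie in one residue class. Suppose that $S$ has a total order such that, whenever $s$ precedes $t$,

$$s_j\le t_j\ \text{ for all }j\notin J,\qquad s_i>t_i\ \text{ for some }i\in J.\tag{12}$$

We claim that $|S|<2d^k$. Suppose not, and keep exactly $n=2d^k$ points.

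For each $t\in S$ we choose $k$ elements of $W_t$, one at a time. At each stage take $\gamma$ supported on $J$, with $\|\gamma\|_\infty=1$, orthogonal to the earlier choices. Then pick $u\in W_t$ with $\langle\gamma,u\rangle\ge\sigma$. In the coordinates $J$, this $u$ has distance at least $\sigma/\sqrt m$ from the span of the earlier choices.

Let $(x^{t,a},\rho^{t,a})$, $a=1,\dots,k$, be the pairs that produce these elements. Define the $n\times n$ matrix

$$K(t,s)=2^{\sum_{i\in J}(t_i-s_i)}\ \det\Big[\langle\rho_i^{t,a},x^{s,a}\rangle\Big]_{a\le k,\ i\in J}.$$

It has four properties.

1. By construction, $|K(t,t)|\ge(\sigma/\sqrt m)^k$.
2. Its rank is at most $d^k$. Indeed, for fixed $t$ the determinant is a linear function of $x^{s,1}\otimes\dots\otimes x^{s,k}$.
3. All entries satisfy $|K(t,s)|\le k!$, because $|\langle\rho_i^{t,a},x^{s,a}\rangle|\le2^{s_i-t_i}$ for $0\le i\le m$.
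4. If $s$ precedes $t$, then $|K(t,s)|\le2\,k!\,2^{-P}$.

To prove the last property, take $i$ from (12), so that $s_i-t_i\ge P$. Add all the other columns of the determinant to column $i$. Since $\sum_{j=0}^m\rho_j^{t,a}=0$, its entries become

$$-\sum_{j\in\{0,\dots,m\}\setminus J}\langle\rho_j^{t,a},x^{s,a}\rangle .$$

There are at most two terms, each of absolute value at most $1$ by (12). So the bound $2^{s_i-t_i}$ for this column improves to $2$, which gives property 4.

Write $K=U+E$, where $E$ consists of the entries in property 4 and $U$ is triangular. In operator norm, $\|U\|\le nk!$ and $\|E\|\le2nk!\,2^{-P}$. Since $\operatorname{rank}K\le n/2$, at least $n/2$ singular values of $U$ are at most $\|E\|$. Therefore

$$(\sigma/\sqrt m)^{kn}\le|\det U|\le(nk!)^{n/2}\,(2nk!\,2^{-P})^{n/2}.$$

This says that $2^P\le2n^2(k!)^2(m/\sigma^2)^k$, contrary to the choice of $P$.

**Step 2: proof of (a).** Take $J=\{1,\dots,m\}$, and order the points by decreasing coordinate sum, breaking ties arbitrarily. Then (12) holds.

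**Step 3: proof of (b).** Let $S_0$ be the part of $T$ in one residue class. Since $P\ge3$, no point of $S_0$ exceeds another strictly in every coordinate. For $j=1,\dots,m$ put

$$T_j=\{t\in S_{j-1}:\ \text{no }s\in S_{j-1}\text{ has }s\ge t\text{ and }s_j>t_j\},\qquad S_j=S_{j-1}\setminus T_j .$$

A point of $S_m$ would start an increasing chain through $S_{m-1},\dots,S_0$ in which every coordinate increases strictly at some step. So $S_m$ is empty, and $S_0=T_1\cup\dots\cup T_m$.

Comparable points of $T_j$ have the same $j$-th coordinate. Order $T_j$ by increasing $j$-th coordinate, then by decreasing coordinate sum, and let $J=\{1,\dots,m\}\setminus\{j\}$.

Let $s$ precede $t$, so that $s_j\le t_j$. If also $s_i\le t_i$ for all $i\in J$, then $s\le t$. In that case $s_j=t_j$ and $s$ has the smaller sum, which contradicts the order. Thus (12) holds, and Step 1 gives $|T_j|<2d^{m-1}$. $\square$

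### B.4 PROOF OF THEOREM 3.5

**Step 1: the algorithm is well defined.** Almost surely no level equals a value of $f$ on the countable set $\mathcal G^m$. Assume this.

In line 5, lower semicontinuity shows that some positive value of $z_i$ keeps $f>h$. If all finite values do, then the limit is at least $h$, hence greater than $h$, and $z_i=\infty$ is allowed. So the largest admissible value exists and is positive.

We call the points at which line 6 adds a cut *selected*. Fix the set $I$ of their finite coordinates. There are $2^m$ choices, so it is enough to count the selected points for one $I$. From now on we work in the reduced instance on $I$, and put $k=|I|$.

**Step 2: two properties of selected points.** By convexity and $0\le f\le1$, we have $f(y)\le f((1+\tau)y)+\tau$. Hence the point $z$ selected from $y$ satisfies $z\ge y$ and $f(z)>h\ge f(y)-2\tau$. Every earlier cut $a$ with the same $I$ is nonincreasing, so

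$$a(z)\le a(y)<f(y)-3\tau<f(z)-\tau .$$

This rules out $I=\emptyset$, because of the initial cut. Now let $a$ be the cut at an earlier selected point $z'$, with slope $-g'$. Adding the inequality $f(z')\ge f(z)-\langle g,z'-z\rangle$ gives

$$\langle g-g',z'-z\rangle>\tau.\tag{13}$$

In particular, no point is selected twice.

Define the *activity* of $z$ by $\operatorname{act}(z)=\min_{i\in I}g_iz_i$. Raising any coordinate $i\in I$ by one grid step brings $f$ down to $h$ or below. Thus

$$f(z)-\tau g_iz_i\le f(z+\tau z_ie_i)\le h<f(z).\tag{14}$$

So $\operatorname{act}(z)>0$, and the interval $[f(z)-\tau\operatorname{act}(z),\,f(z))$ contains a level.

**Step 3: packing in one cell.** For $t\in\mathbb Z^I$ put $\zeta(t)=(2^{q_it_i})_{i\in I}$ and $Q_t=\{z:\zeta(t)\le z<\zeta(t+\mathbf 1)\}$. Given numbers $E_i>0$, the number of selected points in $Q_t$ with $g_iz_i\le E_i$ for all $i$ is at most

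$$C\prod_{i\in I}\big(1+\sqrt{E_i/\tau}\big).\tag{15}$$

To see this, put $a_i=\sqrt{E_i}\,z_i/\zeta_i(t)$ and $b_i=g_i\zeta_i(t)/\sqrt{E_i}$. The vectors $a-b$ lie in a box with sides $5\sqrt{E_i}$. By (13), any two of them satisfy

$$\|(a-b)-(a'-b')\|_2^2\ge4\langle a-a',b'-b\rangle>4\tau .$$

Comparing volumes gives (15).

**Step 4: which cells occur.** Let a selected point in $Q_t$ have activity at least $\eta\in(0,1]$, and let $(r,\lambda)$ be its complementary pair. Write $r_i=2^{q_i\hat t_i}$. Lemma B.1 gives $\sigma(\hat t)\ge\eta/(15\kappa)$.

If $f=w$, then $\|\hat t-t\|_\infty\le1$. If $f=1-v$, then $\eta\le\lambda_ir_i\le1$ gives $\|\hat t+t\|_\infty\le1+\log_2(1/\eta)$. By (10),

$$t\in\mathcal A_\eta:=\pm V\big(\eta^3/(60\kappa)\big),$$

with the plus sign for $f=w$ and the minus sign for $f=1-v$. The set $\mathcal A_\eta$ does not depend on $\theta$. Both parts of Lemma B.2 are unchanged under $t\mapsto-t$.

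We now split the selected points at the activity $\eta_0=d^{-(m+1)}$.

**Step 5: activity above $\eta_0$.** Put

$$H_t=\big[f(\zeta(t+2\cdot\mathbf 1)),\ f(\zeta(t-\mathbf 1))\big),$$

and let $\omega_t\le1$ be its length. By (14), $Q_t$ contains a selected point only if $H_t$ contains a level. This has probability $\min\{1,\omega_t/\tau\}$.

A selected point in $Q_t$ satisfies $\frac12\langle g,z\rangle\le f(z/2)-f(z)\le\omega_t$. By (15), the expected number of selected points in $Q_t$ is therefore at most

$$C\min\{1,\omega_t/\tau\}\,(1+\omega_t/\tau)^{k/2}\le C\,\omega_t\,\tau^{-m/2}.$$

The last inequality uses $m\ge2$ and $\omega_t,\tau\le1$.

If $t'\ge t+3\cdot\mathbf 1$, then $H_t$ and $H_{t'}$ are disjoint, by monotonicity of $f$. Lemma B.2(b) gives

$$\sum_{t\in\mathcal A_{\eta_0}}\omega_t=\int_0^1\big|\{t\in\mathcal A_{\eta_0}:h\in H_t\}\big|\,dh\le Cd^{m-1}\log^m(2\kappa d).$$

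So these points contribute at most $Cd^{m-1}\log^m(2\kappa d)\,\tau^{-m/2}$ in expectation.

**Step 6: activity at most $\eta_0$.** Let $\eta=2^{-j}\eta_0$ with $j\ge0$. Consider the selected points in one cell whose activity lies in $(\eta/2,\eta]$. We bound their number in two ways.

- The cell contains at most $C\tau^{-m}$ grid points. By (14), such a point $z$ can be counted only if $[f(z)-\tau\eta,f(z))$ contains a level, which has probability $\eta$. The expected number is at most $C\eta\tau^{-m}$.
- Apply (15) with $E_i=\eta$ for an index attaining the activity, and $E_i=1$ for the others. The number is at most $C\tau^{-(m-1)/2}(1+\sqrt{\eta/\tau})$.

If $\eta\ge\tau$, use the second bound. Otherwise take the geometric mean of the two bounds, with weights $\frac1{m+1}$ and $\frac m{m+1}$. In both cases the expected number is at most $C\eta^{1/(m+1)}\tau^{-m/2}$.

Only cells in $\mathcal A_{\eta/2}$ occur. By Lemma B.2(a), the total expectation is at most

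$$C\tau^{-m/2}\sum_{j\ge0}d^m\big(j+\log(2\kappa d)\big)^m\,\frac{2^{-j/(m+1)}}{d}\le Cd^{m-1}\log^m(2\kappa d)\,\tau^{-m/2}.$$

The random bounds in Steps 5 and 6 depend only on $\theta$. They hold for every choice of violated points and cuts, and their proofs do not presuppose termination. Markov's inequality completes the proof. $\square$

### B.5 PROOF OF COROLLARY 3.6

The epigraph of $\hat f$ over $\mathbb R^m_+$ is a polyhedron with recession cone $\mathbb R^{m+1}_+$, because a constant cut is present. The epigraph of $w-\epsilon$ is convex and stable under adding this cone. So line 3 only needs to test the vertices of the polyhedron.

Each vertex is determined by $m+1$ hyperplanes chosen among the $N$ cuts and the $m$ coordinate hyperplanes. At most $\binom{N+m}{m+1}$ vertices therefore appear during the whole run, and each needs one evaluation of $w$.

The threshold for $z_i$ in line 5 is the value of the convex program

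$$\inf\{R_i(x):\ l(x)\le h,\ R_j(x)\le z_j\text{ for }j\ne i\}.$$

Lines 4 and 6 need one program each. This gives the stated count, and the remaining claims follow from Proposition 2.2. $\square$

### B.6 EXPLANATIONS FOR THE ASSUMPTIONS

**Even losses.** The least squares, Huber and absolute losses are even and satisfy $\varphi(su)\le s^2\varphi(u)$ for $s\ge1$. Let $u_x,u_y,u_z$ be the residuals of three points with loss at most $1$. The residual of $x+(y-z)/5$ is

$$\tfrac75\big(\tfrac57u_x+\tfrac17u_y+\tfrac17(-u_z)\big),$$

so its loss is at most $(7/5)^2<2$.

**Smooth losses with smooth conjugate.** Here $\varphi$ is $1/\alpha_d$-strongly convex. With $\min l=0$, any $y,z\in X$ therefore satisfy $\|A(y-z)\|_2\le2\sqrt{2\alpha_d}$. Smoothness and nonnegativity on the range of $A$ give

$$\sqrt{l(x+u)}\le\sqrt{l(x)}+\sqrt{\alpha_p/2}\,\|Au\|_2 .$$

So $\kappa=5\sqrt{\alpha_p\alpha_d}$ again gives the bound $(7/5)^2$.

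**Necessity.** Take $R_i(x)=|x_i|$ and

$$l(x)=\max_{1\le k\le K}\big(1-16^kx_1-16^{-k}x_2\big)_+ .$$

Then $w=l$ on $\mathbb R^2_+$, and $w=1/2$ at each of the $K$ points $\frac14(16^{-k},16^k)$. The midpoint of two of these points has $r_1r_2\ge1/4$, so $w=0$ there. No affine minorant of $w$ is within $1/4$ of $w$ at two of the points. Hence $N_{\rm dual}(1/4)\ge K$.

## C PROOFS FOR SECTION 4

### C.1 THE INSTANCE

Let $n+1=\lfloor d/(2m^2)\rfloor$. Fix distinct nonzero real nodes $u_{ij}$ for $1\le i\le m$ and $0\le j\le n$. Group $i$ is $x^{(i)}=(x_{i0},\dots,x_{in})$, with $x_{ij}\in\mathbb R^{2m}$. We view $\mathbb R^{2m}$ as $m$ pairs of coordinates.

Let $D=\operatorname{diag}(1,\sqrt2)$, and let $B$ be large. Let $D_i$ be the diagonal matrix that equals $D$ on the $i$-th pair and has all its other diagonal entries equal to $B^{-1/2}$. Put $b_0=(1,\sqrt2,\dots,1,\sqrt2)$ and

$$A_kx=\sum_{i,j}u_{ij}^k\,B^{-j}D_ix_{ij}\quad(0\le k\le n),\qquad l(x)=\|A_0x-b_0\|^2+B\sum_{k=1}^n\|A_kx\|^2 .$$

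All norms in this appendix are Euclidean. Here $l(0)=3m$, so we prove the bounds at accuracy $\epsilon'=3m\epsilon$ and divide $l$ by $3m$ at the end. We assume $\epsilon'\le1/16$. Limits and $O(\cdot)$ refer to $B\to\infty$ with everything else fixed.

For each nonnegative integer vector $a$ with $\sum_ia_i=n$, and each $\varrho\in\mathbb R^m_+$, define

$$\pi_a(u)=\prod_i\prod_{j<a_i}\Big(1-\frac u{u_{ij}}\Big),\qquad r_a(\varrho)_i=\frac{B^{a_i}\varrho_i}{|\pi_a(u_{i,a_i})|},\qquad \mathcal E(\varrho)=\prod_i\{Dy:\|y\|\le\varrho_i\}.$$

Also put $\psi(\varrho_i)=\min\{\|D(y-\mathbf 1)\|^2:\|y\|\le\varrho_i\}$, where $y\in\mathbb R^2$.

**Lemma C.1.** *(a) If $\varrho^B\to\varrho$, $R(x^B)\le r_a(\varrho^B)$ and $l(x^B)=O(1)$, then $\operatorname{dist}(A_0x^B,\mathcal E(\varrho))\to0$.*

*(b) For fixed $\varrho>0$, we have $w(r_a(\varrho))\to\sum_i\psi(\varrho_i)$. If $x^B$ attains $w(r_a(\varrho))$, then $A_0x^B$ tends to the projection of $b_0$ onto $\mathcal E(\varrho)$.*

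*Proof.* (a) The polynomial $\pi_a$ has degree $n$ and constant term $1$. Hence

$$\sum_{i,j}\pi_a(u_{ij})B^{-j}D_ix_{ij}=A_0x+\text{a fixed linear combination of }A_1x,\dots,A_nx.\tag{16}$$

The linear combination is $O(B^{-1/2})$, because the loss is bounded. On the left, the terms with $j<a_i$ vanish, and those with $j>a_i$ are $O(1/B)$. The term with $j=a_i$ is $D_iy_i$ for some $y_i$ with $\|y_i\|\le\varrho_i^B$. Since $D_i$ tends to zero outside the $i$-th pair, (a) follows.

(b) Take $y_i$ supported on the $i$-th pair, with $\|y_i\|<\varrho_i$. Put $x_{i,a_i}=B^{a_i}y_i/\pi_a(u_{i,a_i})$, and $x_{ij}=0$ for $j>a_i$.

The equations $A_1x=\dots=A_nx=0$ form an invertible Vandermonde system in the $n$ vectors $B^{-j}D_ix_{ij}$ with $j<a_i$. Its solution is $O(1)$, so $x_{ij}=O(B^{j+1/2})=o(B^{a_i})$. Thus $x$ is feasible for large $B$, and $A_0x=\sum_iD_iy_i$ by (16).

It follows that $\limsup w(r_a(\varrho))\le\operatorname{dist}^2(b_0,\mathcal E(\varrho))=\sum_i\psi(\varrho_i)$. Part (a) gives the reverse inequality. It also gives the convergence of $A_0x^B$, because the projection is unique. $\square$

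### C.2 PROOF OF THEOREM 4.1

**Test points.** For $s\in[1,2]$ let

$$y(s)=\Big(\frac1{1+s},\ \frac2{2+s}\Big).$$

This point minimizes $\|D(y-\mathbf 1)\|^2+s\|y\|^2$, so it attains $\psi(\|y(s)\|)$. Its first coordinate lies in $[1/3,1/2]$.

Let $S\subset[1,2]^m$ be a grid of spacing $\delta=C_1\sqrt{\epsilon'}$, with $|S|\ge\delta^{-m}$, where $C_1$ is a large absolute constant. For each $a$ and each $s\in S$, put $\varrho_i=\|y(s_i)\|$ and $r=r_a(\varrho)$. Let $x$ attain $w(r)$, and let $\lambda$ be a multiplier, which exists because $r>0$. Then $(x,r)\in\mathcal F_0$, and $x$ solves (1) at $\lambda$. By Lemma C.1(b),

$$A_0x\to(Dy(s_1),\dots,Dy(s_m)).\tag{17}$$

The number of labels $(a,s)$ is at least

$$\binom{n+m-1}{m-1}\delta^{-m}\ge c\,d^{m-1}\epsilon^{-m/2}.$$

Fix two different labels $(a,s)$ and $(a',s')$. We show that for large $B$, no convex piece and no model serves both. There are finitely many pairs of labels, so one value of $B$ then works for all of them.

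**Convex pieces.** Let $(\bar x,\bar r)$ be the midpoint of the two test points, and put $\bar y_i=\frac12(y(s_i)+y(s_i'))$. By (17),

$$\liminf l(\bar x)\ge\sum_i\|D(\bar y_i-\mathbf 1)\|^2\ge m/4 .$$

By (5), the midpoint lies outside $\mathcal F_{\epsilon'}$ as soon as $l(\bar x)-w(\bar r)>\epsilon'$.

*Case $a\ne a'$.* Each $\bar r_i$ is at least a fixed positive multiple of $B^{\max(a_i,a_i')}$. At least $n+1$ nodes satisfy $j<\max(a_i,a_i')$. Using $n+1$ of them, solve the Vandermonde system $A_0x=b_0$, $A_1x=\dots=A_nx=0$. As before $x_{ij}=O(B^{j+1/2})$, so the solution is feasible for $\bar r$ when $B$ is large. Hence $w(\bar r)=0$, and $l(\bar x)-w(\bar r)>\epsilon'$.

*Case $a=a'$.* Here $w(\bar r)\to\sum_i\psi(\bar\varrho_i)$, where $\bar\varrho=\frac12(\varrho+\varrho')$. The ratio $y_2(s)/y_1(s)$ has derivative at least $1/8$ on $[1,2]$. So the angle between $y(s_i)$ and $y(s_i')$ is at least a constant times $|s_i-s_i'|$. The slack in the triangle inequality, $\Delta_i=\bar\varrho_i-\|\bar y_i\|$, therefore satisfies

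$$c_1(s_i-s_i')^2\le\Delta_i\le\tfrac12$$

for an absolute constant $c_1>0$. Adding $\Delta_i$ to the first coordinate of $\bar y_i$ keeps its norm at most $\bar\varrho_i$. Since that coordinate is at most $1/2$,

$$\psi(\bar\varrho_i)\le\|D(\bar y_i-\mathbf 1)\|^2-\Delta_i/2 .$$

Thus $\liminf\big(l(\bar x)-w(\bar r)\big)\ge c_1\delta^2/2$, which exceeds $\epsilon'$ when $C_1$ is large.

This proves the bound on $N_{\rm cvx}$. Proposition 2.2 then gives the bound on $N_{\rm dual}$.

**Models.** Suppose that, for arbitrarily large $B$, some $\tilde x$ is an $\epsilon'$-minimizer at both $\lambda$ and $\lambda'$. The LL objective is $\|A_0x-b_0\|^2$ plus a convex function. So $A_0\tilde x$ is within $\sqrt{\epsilon'}$ of both $A_0x$ and $A_0x'$. If $s\ne s'$, this contradicts (17) once $C_1>18$, because the two limits are at least $\delta/9$ apart.

Otherwise $a\ne a'$, and we choose $i$ with $a_i'<a_i$. For every $k$,

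$$\lambda_kr_k\ge w(r)-w(r+r_ke_k)\to\psi(\varrho_k)-\psi(2\varrho_k)>0 .$$

Since $l(\tilde x)+\langle\lambda,R(\tilde x)\rangle\le3m+1$, it follows that $R_k(\tilde x)=O(B^{a_k})$ for all $k$. The same argument with $\lambda'$ gives $R_i(\tilde x)=O(B^{a_i'})=o(B^{a_i})$.

Lemma C.1(a), applied with limiting radius zero in group $i$, shows that the $i$-th pair of $A_0\tilde x$ tends to zero. The $i$-th pair of $A_0x$ tends to $Dy(s_i)$, whose norm is at least $1/3>\sqrt{\epsilon'}$. This contradiction proves the bound on $N_{\rm prim}$. $\square$
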